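# Matching the best tuning parameter in $\ell_1$-regularized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for tuning parameter calibration usually state that a data-driven choice works under conditions that are sufficient for a theoretical choice. We ask for a choice that selects the right features whenever the best tuning parameter does. We study this question for $\ell_1$-penalized logistic regression with $n$ samples and $p$ predictors, of which $s$ are relevant. Tests on the slack in the optimality conditions lead to a finite sample oracle inequality for the probability of exact sign recovery, without irrepresentability or minimal signal conditions. For general designs, only a factor $p^{o(1)}$ is lost as long as a curvature index tends to zero, which in the standard scaling means $s^2\log p=o(n)$. This boundary is sharp. Once $s^2\log p$ is of order $n$, there are regular designs on which the best tuning parameter succeeds with probability tending to one, while no procedure improves on a blind guess. For Gaussian designs with arbitrary unknown covariance, the obstruction disappears, and the best tuning parameter can be matched for $s\log p=o(n)$.

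## 1. Introduction

Penalized logistic regression is a routine tool for finding the few predictors that discriminate between two conditions. It returns a path of candidate models, from which the user has to pick one. The existence of a good tuning parameter does not imply that it can be found from the data.

Information criteria are consistent under regularity conditions (Chen and Chen, 2012; Fan and Tang, 2013). Li and Lederer (2019), building on Chichignoud et al. (2016), obtained finite sample guarantees from $\ell_\infty$-tests along the path. Their selected set contains the support under irrepresentability and minimal signal conditions, provided that an input constant exceeds an unknown function of the Hessian. Their benchmark is a tuning parameter that dominates a bound on the noise, as in Bunea (2008) and Ravikumar et al. (2010). Such results leave open what happens when the path recovers the support but the sufficient conditions fail, even by a constant factor.

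In this paper, the benchmark is the actual probability $\delta(\lambda)$ that the tuning parameter $\lambda$ misses the true signs. We seek inequalities of the form
$$\Pr(\text{the calibrated estimator misses the true signs})\le\alpha+p^{o(1)}\,\delta(\lambda),$$
where $\alpha$ is a nominal level. In the standard scaling, our findings are as follows.

1. Such an inequality holds for general fixed designs if $s^2\log p=o(n)$ (Theorem 2).
2. No procedure satisfies it if $s^2\log p\asymp n$ (Theorem 3). Li and Lederer (2019) impose an upper bound on the tuning parameter for technical reasons, and that bound amounts to $s^2\log p\lesssim n$. The same scaling is thus the limit for matching the best tuning parameter.
3. For Gaussian designs with any invertible covariance, the inequality holds for $s\log p=o(n)$ (Theorem 4).

We are not aware of published results of this kind for logistic regression, but we use several earlier ideas. Zhao and Yu (2006) distinguished between a correct model somewhere on the path and a correct preselected tuning parameter. Choosing the smallest stable tuning parameter is due to Sun et al. (2013); see also Meinshausen and Bühlmann (2010). Thakurta and Smith (2013) measured the stability of the Lasso through its optimality conditions, and Javanmard and Montanari (2013) compared its signs with those of a noiseless problem. For least squares, the selection regions are polyhedra (Lee et al., 2016). That a clear winner can be verified without a multiplicity correction is known from rank verification (Gutmann and Maymin, 1987; Hung and Fithian, 2019). The difficulty in logistic regression is that the selection regions are curved and the noise is discrete and asymmetric.

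Section 2 presents the scheme and its guarantees, Section 3 the impossibility result, and Section 4 the theory for Gaussian designs. We close with a discussion in Section 5. All proofs are in the Appendix.

*Notation.* We write $[p]=\{1,\dots,p\}$. The design $X\in\mathbb R^{n\times p}$ has rows $x_i$ and columns $x^j$. For $A\subset[p]$, the matrix $X_A$ consists of the columns in $A$, $P_A$ is the orthogonal projection onto their span, and $h_A=\max_i(P_A)_{ii}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. Finally, $\psi(x)=\log(1+e^x)$, so that $0<\psi''\le1/4$ and $|\psi'''|\le1/10$.

## 2. Methodology

### 2.1. Model and assumptions

The design is fixed until Section 4. The responses $y_i\in\{0,1\}$ are independent with means
$$\mu_i=\psi'(x_i^\top\beta^*).\tag{1}$$
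Let $\varepsilon=y-\mu$, $S=\operatorname{supp}(\beta^*)$, $s=|S|$, and $v^*=\operatorname{sign}(\beta^*)$. We consider the estimators
$$\hat\beta_\lambda\in\arg\min_{b\in\mathbb R^p}\Big\{\sum_{i=1}^n\big(\psi(x_i^\top b)-y_ix_i^\top b\big)+\lambda\|b\|_1\Big\}.\tag{2}$$
The loss is not divided by $n$. Replacing $y$ by $\mu$ in (2) gives the *noiseless problem*.

**Definition 1 (Oracle error).** For $\lambda>0$, let
$$\delta(\lambda)=1-\Pr\big(\text{(2) has a unique minimizer, and its sign vector is }v^*\big).$$

If the columns of $X_S$ are linearly dependent, then $\delta\equiv1$, so we assume that they are not. We fix a level $\alpha\in(0,1)$ and a grid $\Lambda$ of $N$ positive tuning parameters, and we set
$$L=\sqrt{\log(12pN/\alpha)},\qquad t=1+4\sqrt{\log(12N/\alpha)}\le5L.$$
Note that $t$ does not depend on $p$. Let $W^*=\operatorname{diag}\{\psi''(X\beta^*)\}$.

**Assumption 1 (Non-degenerate labels).** There is a $\vartheta\ge4$ such that $\|z\|^2\le\vartheta\,z^\top W^*z$ for all $j\in[p]$ and all $z$ in the column span of $X_{S\cup\{j\}}$.

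If $\|X\beta^*\|_\infty\le B$, this holds with $\vartheta=1/\psi''(B)$, however correlated the predictors are. The scheme does not use $\vartheta$.

### 2.2. Margins and support recovery

Let $v\in\{-1,0,1\}^p$ have support $A$, with $X_A$ of full column rank. A vector $b$ that vanishes outside $A$ is *$v$-stationary* for a response $y\in\mathbb R^n$ and $\lambda\ge0$ if
$$X_A^\top(y-\psi'(Xb))=\lambda v_A.$$
With $W=\operatorname{diag}\{\psi''(Xb)\}$ and $H=X_A^\top WX_A$, we define *margins* $g$ and *normals* $a$ by
$$\begin{aligned}g_j&=v_jb_j,&a_j&=v_jX_AH^{-1}e_j&&(j\in A),\\ g_{j,\pm}&=\lambda\mp(x^j)^\top(y-\psi'(Xb)),&a_{j,\pm}&=\mp(x^j-X_AH^{-1}X_A^\top Wx^j)&&(j\notin A).\end{aligned}$$
We index these at most $2p$ pairs by a single letter $j$. The margins are the slacks in the primal-dual witness construction (Wainwright, 2009), and the normals are their gradients in $y$. We also set
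$$\kappa=\|X_AH^{-1}X_A^\top\|,\qquad d_v=X_A(X_A^\top X_A)^{-1}v_A.$$
For $A=\emptyset$, the quantities $\kappa$, $h_A$, and $d_v$ are zero.

Now take the normals at $v=v^*$ and $b=\beta^*$. With $0/0=0$, define an effective sample size $n_*$ and a *curvature index* $\xi$ by
$$\frac1{n_*}=\max\Big\{\max_j\frac{\|a_j\|_\infty^2}{\|a_j\|^2},\frac{h_S}s\Big\},\qquad Q=L\sqrt{s+1}+\lambda\|d_{v^*}\|,\qquad\xi(\lambda)=\frac{Q^2}{L\sqrt{n_*}}.$$
The two terms of $Q$ account for noise and shrinkage. By the *standard scaling* we mean $n_*\asymp n$, $\|d_{v^*}\|^2\lesssim s/n$, $\lambda\lesssim\sqrt{n\log p}$, and $L^2\asymp\log p$. In that case, for $s\ge1$,
$$\xi\asymp\sqrt{s^2\log p/n}.$$

For example, $n_*\asymp n$ if the entries of $X$ are bounded and the inverses of $X_I^\top W^*X_I/n$, for $I=S\cup\{j\}$, have bounded absolute row sums. Indeed, $h_S\lesssim s/n$, and each normal is a multiple of some $X_I(X_I^\top W^*X_I)^{-1}e_j$. This vector has entries $O(1/n)$ and length at least $1/\|W^*x^j\|$.

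### 2.3. Testing-based calibration

**Definition 2 (Margin-based calibration).** For $\lambda\in\Lambda$, evaluate the above quantities at $b=\hat\beta_\lambda$ and $v=\operatorname{sign}(b)$, and let $D_A=2L\sqrt{|A|}+t$. We say that $\lambda$ *passes* if $X_A$ has full column rank and
$$\kappa^2D_A\sqrt{h_A}\le1,\qquad g_j>2t\|a_j\|+\kappa^2D_A^2\|a_j\|_\infty\quad\text{for all }j.\tag{3}$$
We select the smallest passing $\hat\lambda\in\Lambda$, or $\hat\lambda=\max\Lambda$ if none passes.

The idea is that a convex region of responses that misses the mean carries most of its mass near its boundary. Hence $y$ is unlikely to lie deep inside any such region, however many regions there are. The term $2t\|a_j\|$ enforces depth, and the other parts of (3) compensate for the curvature of the regions. Taking the smallest passing value excludes models that are stable but too small.

The scheme needs one path and contains no unknown constants. Our first result requires no assumptions on the design or the model.

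**Theorem 1 (Validity of the tests).** *Let $X$ be arbitrary, and let $y$ have independent binary entries with arbitrary mean vector $\mu$. With probability at least $1-\alpha/2$, the following holds for every passing $\lambda\in\Lambda$: the noiseless problem at $\lambda$ has a unique minimizer, whose sign vector equals $\operatorname{sign}(\hat\beta_\lambda)$.*

The second result compares the scheme with the best tuning parameter.

**Theorem 2 (Oracle inequality for sign recovery).** *Under (1) and Assumption 1, there are $c_0,C>0$, depending only on $\vartheta$, such that*
$$\Pr\big(\operatorname{sign}(\hat\beta_{\hat\lambda})\ne v^*\big)\le\alpha+\exp\big\{C\big(tL+\xi(\lambda)^{1/3}L^2\big)\big\}\,\delta(\lambda)$$
*for every $\lambda>0$ such that $\xi(\lambda)\le c_0$ and $\Lambda$ intersects $[\lambda/(1+1/L),\lambda]$.*

Both sides refer to the same design, signal, and sample size. Suppose that $p\to\infty$, $\alpha\to0$, $\log(N/\alpha)=o(\log p)$, $\xi\to0$, and $\vartheta$ stays bounded. Then the exponential factor is $p^{o(1)}$, so the scheme is sign consistent whenever $\delta(\lambda)\le p^{-\gamma}$ for some fixed $\gamma>0$. No constant factor is lost in the signal strength or the sample size, and one does not need to know where the recovery threshold lies.

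## 3. The limit of calibration

One might suspect that the condition on $\xi$ is an artifact of the proof. The next result shows that it cannot be removed by any method, whether or not the method uses the path.

**Theorem 3 (Impossibility).** *For every integer $k\ge2$, there are $c,C>0$ with the following property. Let $s_0$ be a power of $4$, let $n$ be a multiple of $4ks_0$, let $p\ge k(s_0+1)$, and let*
$$C\sqrt{\log p}\le\ell\le c\sqrt n/s_0.$$
*Set $\lambda_j=j\ell\sqrt n$ for $j\in[k]$. Then there are a design with entries in $[-3,3]$ and vectors $\beta^1,\dots,\beta^k$, with distinct supports of size at most $k(s_0+1)$, such that:*

*(a) under $\beta^*=\beta^j$, we have $\delta(\lambda_j)\le C\exp(-cs_0^2\ell^4/n)$;*

*(b) every estimator $\hat S$ satisfies $\min_j\Pr_{\beta^j}\big(\hat S=\operatorname{supp}(\beta^j)\big)\le1/k+e^{-n}$;*

*(c) under $\beta^*=\beta^j$, we have $\|X\beta^*\|_\infty\le3$ and $n_*\ge cn$, the eigenvalues of $X_S^\top X_S/n$ lie in $[c,C]$, and $\xi(\lambda_j)\le Cs_0(\ell^2+L^2)/(L\sqrt n)$.*

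Take $\ell=C\sqrt{\log p}$ and $L^2\asymp\log p$, and let $s_0\sqrt{\log p/n}$ be of the order of a small constant $x$. We are then in the standard scaling, with $\xi\lesssim x$ and oracle error at most $Cp^{-cx^2}$. Nevertheless, no estimator does essentially better than drawing one of the $k$ tuning parameters at random.

Consequently, the factor in Theorem 2 can be $p^{o(1)}$ when $\xi\to0$, but not uniformly over $\xi\le x$ for any fixed $x>0$.

The construction uses $\psi'''\ne0$. Curvature makes certain predictors enter reliably at one tuning parameter and stay out reliably at another, whether their coefficients are zero or undetectably small. An oracle knows which case holds, but the data do not reveal it.

## 4. Gaussian designs

Now let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is invertible and unknown, and let (1) hold conditionally on $X$. All probabilities, including $\delta(\lambda)$, refer to $X$ and $y$ jointly. The curvature terms can then be dropped from the tests.

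**Definition 3 (Calibration for Gaussian designs).** Fix $\tau>0$ and an integer $\bar s\ge1$. With $b=\hat\beta_\lambda$ and $A=\operatorname{supp}(b)$, we say that $\lambda$ *passes* if $|A|\le\bar s$ and
$$\begin{aligned}|b_j|\,\|x^j-P_{A\setminus\{j\}}x^j\|&>\tau&&(j\in A),\\ \lambda-|(x^j)^\top(y-\psi'(Xb))|&>\tau\,\|x^j-P_Ax^j\|&&(j\notin A).\end{aligned}$$
We select $\hat\lambda$ as in Definition 2.

The curvature index is replaced by
$$\bar\xi(\lambda)=\frac{L\sqrt{s+1}+\tau}{\sqrt n}+\frac\lambda n\sqrt{(v_S^*)^\top\Sigma_{SS}^{-1}v_S^*}.$$
For $\tau\lesssim L$, this is of order $\sqrt{s\log p/n}$ in the standard scaling.

**Theorem 4 (Oracle inequality for Gaussian designs).** *Suppose that $(\beta^*)^\top\Sigma\beta^*\le B^2$ and that consecutive points of $\Lambda$ have ratio at least $1+1/L$. There are $c_0,C_0,C>0$, depending only on $B$, such that if $\tau\ge C_0t$ and $s\le\bar s\le c_0n/L^2$, then*
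$$\Pr\big(\operatorname{sign}(\hat\beta_{\hat\lambda})\ne v^*\big)\le\alpha+\exp\big\{C\big(\tau L+\tau^2+\bar\xi(\lambda)^{1/2}L^2\big)\big\}\,\delta(\lambda)$$
*for every $\lambda\in\Lambda$ with $\bar\xi(\lambda)\le c_0$.*

The constants do not involve $\Sigma$. If $\log(N/\alpha)=o(\log p)$ and $\bar\xi\to0$, the choice $\tau=\sqrt{tL}$ gives a factor $p^{o(1)}$. Together with any $\bar s=o(n/L^2)$, this choice eventually meets the requirements involving $c_0$ and $C_0$ for every fixed $B$. Thus $B$ need not be known in large problems.

In this range, the error of a linear expansion of the estimator can exceed the noise in a single coordinate. The proof shows instead that, after a rescaling, the resulting bias acts as a small change of the tuning parameter. This step uses an integration by parts related to the adjustments of Bellec (2022); see Salehi et al. (2019) for an asymptotic counterpart.

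## 5. Discussion

We have compared data-driven calibration with the best tuning parameter in terms of the probability of exact feature selection. In the standard scaling, the comparison can be won up to a factor $p^{o(1)}$ over general designs exactly when $s^2\log p=o(n)$. For Gaussian designs, it can be won for $s\log p=o(n)$, whatever the covariance.

The results are theoretical. We have not optimized the constants or tested the schemes numerically, and (3) is likely to be conservative in moderate samples. Two questions remain. The optimal power of $\xi$ in Theorem 2 lies between $1/3$ and $2$, but we have not determined it. We also do not know whether the dependence on $p$ through $tL$ is necessary, which matters when the oracle error decays more slowly than every power of $p$.

## Appendix

Theorem 1 rests on Lemmas 1–3. Theorem 2 uses Theorem 1 and Lemmas 1, 2, and 4. Theorem 3 uses Lemma 1, and Theorem 4 uses Lemmas 1, 4, and 5. Auxiliary notation is local to each subsection.

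### A.1. Proofs of Theorems 1 and 2

Let $P$ be an orthogonal projection of rank $k$, and let $\zeta\sim N(0,I_n)$. Hoeffding's lemma gives
$$Ee^{\|P\varepsilon\|^2}=Ee^{\sqrt2\zeta^\top P\varepsilon}\le Ee^{\|P\zeta\|^2/4}=2^{k/2}.$$
Therefore, for any independent binary responses,
$$\Pr(\|P\varepsilon\|^2>x)\le2^{k/2}e^{-x}.\tag{4}$$

**Lemma 1 (Optimality and expansion).**

*(i) There is at most one $v$-stationary point for $(y,\lambda)$. If all its margins are positive, it is the unique minimizer of (2) and has sign vector $v$. If one of its margins is negative, no minimizer has sign vector $v$.*

*(ii) Let $b$ and $b'$ be $v$-stationary for $(y,\lambda)$ and $(y',\lambda')$. Then*
$$g_j'=g_j+a_j^\top(y'-y-r)+(\lambda'-\lambda)\gamma_j,\qquad\|r\|_1\le\|X(b'-b)\|^2/20,$$
*where $a_j$ and the number $\gamma_j$ depend only on $X$, $v$, and $b$.*

*Proof.* (i) Stationary points minimize a strictly convex function on $\mathbb R^A$. The statements on optimality are the KKT conditions. All minimizers of (2) have the same fit $Xb$. Positive margins therefore force all of them to vanish outside $A$, and the rank condition gives uniqueness.

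(ii) Let $r=\psi'(Xb')-\psi'(Xb)-WX(b'-b)$. Taylor's theorem gives the bound on $r$. Subtracting the stationarity equations yields
$$H(b'-b)_A=X_A^\top(y'-y-r)-(\lambda'-\lambda)v_A.$$
Inserting this into the margins proves the identity. $\square$

**Lemma 2 (Local control).** *Let $b$ be $v$-stationary for $(y,\lambda)$. Suppose that*
$$\|P_A(y'-y)-(\lambda'-\lambda)d_v\|\le D,\qquad\kappa^2D\sqrt{h_A}\le1.$$
*Then $(y',\lambda')$ has a $v$-stationary point $b'$, and*
$$\|X(b'-b)\|\le2\kappa D,\quad\kappa'\le\tfrac54\kappa,\quad\|a_j'\|\le\tfrac54\|a_j\|,\quad\|a_j'\|_\infty\le\tfrac54\|a_j\|_\infty.$$

*Proof.* We may assume $A\ne\emptyset$ and $D>0$. Consider
$$\sum_i\psi(x_i^\top b')-(y')^\top Xb'+\lambda'v^\top b'$$
as a function of $\Delta=X(b'-b)$ in the span of $X_A$. Its gradient at zero has length at most $D$.

If $\|\Delta\|\le2\kappa D$, then $\|\Delta\|_\infty\le2\kappa D\sqrt{h_A}\le2/\kappa$, so $\|W'-W\|\le1/(5\kappa)$. The Hessian on this ball is therefore at least $4/(5\kappa)$, and the radial derivative on its boundary is positive. This gives existence and the first two bounds.

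Next, $a_j'-a_j$ lies in the span of $X_A$, and $X_A^\top W'a_j'=X_A^\top Wa_j$. Hence
$$a_j'-a_j=X_A(H')^{-1}X_A^\top(W-W')a_j.$$
It follows that $\|a_j'-a_j\|\le\|a_j\|/4$ and that
$$\|a_j'-a_j\|_\infty\le\sqrt{h_A}\,\kappa'\,\frac{\|\Delta\|}{10}\,\|a_j\|_\infty\le\frac{\|a_j\|_\infty}4.\qquad\square$$

The next proof adapts the argument of Boucheron et al. (2009) for Talagrand's convex distance inequality. We use the following case of their Theorem 1. Let $F\ge0$ be a function of independent variables, and let $F_i$ be its infimum over the $i$th variable. If $F-F_i\le1$ and $\sum_i(F-F_i)^2\le4F$, then
$$\Pr(F=0)\le e^{-EF/8}.\tag{5}$$

**Lemma 3 (Separated convex sets).** *Consider finitely many compact convex subsets of $[0,1]^n$ whose closed $t$-neighborhoods are pairwise disjoint and do not contain $\mu$. Then $y$ lies in their union with probability at most $3e^{-(t-1)^2/16}$.*

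*Proof.* Let $u=t-1$. For each set $\mathcal K$, there is a unit vector $m$ with $m^\top(z-\mu)>t$ on $\mathcal K$. Thus
$$\Pr(\operatorname{dist}(y,\mathcal K)<u)\le\Pr(m^\top\varepsilon>1)\le e^{-2}.$$
The events on the left are disjoint. Use their probabilities as weights, and assign the sets one at a time to the lightest of three groups. Each group then has weight at most $1/3+e^{-2}<1/2$.

Fix a group, and let $F(y)=\min\{u^2,\min_{\mathcal K}\operatorname{dist}(y,\mathcal K)^2\}$, with $\mathcal K$ ranging over the group. Then $EF\ge u^2/2$.

Let $y^{(i)}$ be $y$ with its $i$th entry flipped. If $F(y^{(i)})<F(y)$, then $y^{(i)}$ is within $u$ of some $\mathcal K$, so $y$ is within $t$ of $\mathcal K$. By disjointness, this $\mathcal K$ is the same for all such $i$. With $d=\operatorname{dist}(\cdot,\mathcal K)$, we have $0<F(y)\le d(y)^2$ and $F_i=d(y^{(i)})^2$. Since $\mathcal K\subset[0,1]^n$,
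$$F-F_i\le d(y)^2-d(y^{(i)})^2\le1.$$
Since $d$ is convex,
$$F-F_i\le2\sqrt F\,\big(d(y)-d(y^{(i)})\big)\le2\sqrt F\,|\partial_id(y)|.$$
As $\|\nabla d(y)\|=1$, inequality (5) applies. Summing over the three groups completes the proof. $\square$

The following lemma compares near failures with failures. It is a multiplicative counterpart of anti-concentration bounds for maxima (Chernozhukov et al., 2015).

**Lemma 4 (Near failures).** *Let $f_1,\dots,f_M$ be functions of a random element $Y$, let $\mathcal F$ be a set of outcomes, and let $u>0$, $\eta,J\ge0$, and $\epsilon\in(0,1)$. Suppose that for each $j$ there is a $Y^j$, coupled with $Y$, whose law has density $\mathcal L_j$ with respect to that of $Y$, and such that with probability at least $1-\epsilon$:*

*(i) $f_k(Y^j)-f_k(Y)\le f_j(Y^j)-f_j(Y)+\eta u$ for all $k$;*

*(ii) $\mathcal L_j(Y^j)\le e^J$;*

*(iii) $f_j(Y)\ge-2u$ implies $Y^j\in\mathcal F$.*

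*Then $\Pr(\max_jf_j(Y)\ge-u)\le e^J\epsilon^{-\eta}\Pr(Y\in\mathcal F)+2M\epsilon$.*

*Proof.* Let $\pi_j=\epsilon^{-f_j/u}/\sum_k\epsilon^{-f_k/u}$. If $\max_kf_k\ge-u$ and $f_j<-2u$, then $\pi_j\le\epsilon$. Hence
$$\Pr(\max_jf_j\ge-u)\le M\epsilon+\sum_jE[\pi_j(Y);\,f_j(Y)\ge-2u].$$
Condition (i) implies $\pi_j(Y)\le\epsilon^{-\eta}\pi_j(Y^j)$. The $j$th summand is therefore at most
$$\epsilon+\epsilon^{-\eta}E[\pi_j(Y^j);\,Y^j\in\mathcal F,\ \mathcal L_j(Y^j)\le e^J]\le\epsilon+\epsilon^{-\eta}e^JE[\pi_j(Y);\,Y\in\mathcal F].$$
The claim follows from $\sum_j\pi_j=1$. $\square$

We always apply Lemma 4 with $M\le2p$, with $\epsilon=e^{-2L^2}$, and with $\mathcal F$ the failure event of Definition 1. Then $2M\epsilon\le\alpha/36$.

*Proof of Theorem 1.* By (4), the event
$$\mathcal E=\{\|P_A\varepsilon\|\le L\sqrt{|A|}\text{ for all }A\subset[p]\}$$
fails with probability at most $\sum_{k\ge1}(\sqrt2\,pe^{-L^2})^k\le\alpha/4$.

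Fix $\lambda\in\Lambda$. Let $\mathcal C_v\subset\mathbb R^n$ be the set of responses that have a $v$-stationary point with positive margins. These sets are disjoint by Lemma 1. Let $E_v$ be the set of outcomes in $\mathcal E$ for which $\lambda$ passes with sign vector $v$. We claim that $\mathcal C_v$ contains the closed $t$-neighborhood of the convex hull of $E_v$.

Let $y'=\sum_l\omega_ly^l+z$, where the sum is a convex combination of points of $E_v$ and $\|z\|\le t$. Then $\|P_A(y'-y^l)\|\le D_A$ for every $l$. By (3), Lemma 2 applies from each $y^l$ to $y'$, so $y'$ has a stationary point.

Expand the margins of $y^l$ around $y'$ by Lemma 1(ii). The remainders satisfy $\|r^l\|_1\le\kappa_l^2D_A^2/5$. Averaging over $l$ gives
$$\begin{aligned}g_j'&=\sum_l\omega_l\big\{g_j^l+(a_j')^\top(z+r^l)\big\}\\&\ge\sum_l\omega_l\Big\{g_j^l-\tfrac54t\|a_j^l\|-\tfrac14\kappa_l^2D_A^2\|a_j^l\|_\infty\Big\}>0.\end{aligned}$$
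This proves the claim.

Lemma 3 now shows that the union of the $E_v$ with $\mu\notin\mathcal C_v$ has probability at most $3e^{-(t-1)^2/16}=\alpha/(4N)$. A union bound over $\Lambda$ completes the proof. $\square$

*Proof of Theorem 2.* Constants depend only on $\vartheta$, and $c_0$ is taken sufficiently small. We may assume $\delta(\lambda)<1$. The proof has four steps.

**Step 1: Linearization.** The vector $\beta^*$ is $v^*$-stationary for $(\mu,0)$, with margins $g_j^*\ge0$. Let $a_j$ and $\gamma_j$ be evaluated there.

We first dispose of vanishing normals. These belong to inactive columns of the form $x^k=X_Sq$. Their margins equal $\lambda'(1\mp q^\top v_S^*)$ at every stationary point with tuning parameter $\lambda'$. If $|q^\top v_S^*|>1$, no minimizer has sign vector $v^*$. If $|q^\top v_S^*|=1$, such a minimizer is not unique, because weight can be moved to $x^k$ without changing the fit or the $\ell_1$-norm. Since $\delta(\lambda)<1$, these margins are positive and satisfy (3) for every $\lambda'>0$. We omit them from now on.

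Let $w_i=W^*_{ii}$, $\sigma_j^2=a_j^\top W^*a_j$, and $\bar a_j=-a_j/\sigma_j$. Define
$$T_j(y')=\bar a_j^\top(y'-\mu),\qquad M_j(\lambda')=(g_j^*+\lambda'\gamma_j)/\sigma_j.$$
Each $T_j(y)$ has mean zero and variance one, and
$$M_j(\theta\lambda)\ge\theta M_j(\lambda)\qquad(0\le\theta\le1).\tag{6}$$
The number $\rho=\max_j\|\bar a_j\|_\infty$ is at most $\sqrt{\vartheta/n_*}$. The definition of $\xi$ therefore gives
$$\rho Q^2\le C\xi L,\qquad\rho L\le C\xi,\qquad Q\sqrt{h_S}\le\xi.\tag{7}$$
In particular, $\rho L\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then yields
$$\Pr(T_j(y)>xL)\le e^{-(x-1)L^2}.\tag{8}$$

Set $u=10\sqrt\vartheta\,t+\xi^{1/3}L$, so that $u\le CL$. Call $y'$ *regular* if $\|P_S(y'-\mu)\|\le\sqrt{s+3L^2}+2u$. For regular $y'$ and $0\le\lambda'\le\lambda$, Lemma 2 applies from $(\mu,0)$ with $D=CQ$. By Lemma 1 and (7), the margins of the resulting stationary point satisfy
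$$|g_j'/\sigma_j-M_j(\lambda')+T_j(y')|\le u_0,\qquad u_0=C_1\xi L.\tag{9}$$
Since $D_S\le7Q$, the first condition in (3) holds at this point. After enlarging $C_1$, the threshold in the second condition is at most $(3\sqrt\vartheta\,t+u_0)\sigma_j$. For small $c_0$, we have $4u_0\le\xi^{1/3}L$.

**Step 2: Near failures.** We apply Lemma 4 to $f_j=T_j-M_j(\lambda)$. Let $y^j$ have independent binary entries with means $\mu_i+4uw_i\bar a_{ji}$. These means lie in $[0,1]$ because $4u\rho\le1$. Couple $y^j$ with $y$ through common uniform variables.

The difference $T_k(y^j)-T_k(y)$ has mean $4u\,\bar a_k^\top W^*\bar a_j\le4u$, with equality for $k=j$. It is a sum of independent terms bounded by $\rho$, and its variance is at most $4u\rho$. By Bernstein's inequality and (7), with probability at least $1-\epsilon/3$, all these differences are within
$$C(L\sqrt{u\rho}+L^2\rho)\le C\xi^{1/3}u$$
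of their means. This gives (i) with $\eta=C\xi^{1/3}$.

The density satisfies
$$\mathcal L_j(y')=\prod_i\big(1+4u\bar a_{ji}(y_i'-\mu_i)\big)\le e^{4uT_j(y')}.$$
By (8), we have $T_j(y)\le4L$ with probability at least $1-\epsilon/3$. This gives (ii) with $J=CuL$.

Finally, $\|Ey^j-\mu\|\le2u$, so by (4), $y^j$ is regular with probability at least $1-\epsilon/3$. On these events, $f_j(y)\ge-2u$ implies $f_j(y^j)\ge u>u_0$. By (9), a margin of $y^j$ is then negative, which gives (iii). We conclude that
$$\Pr(\max_jf_j\ge-u)\le K\delta(\lambda)+\alpha/36,\qquad K=\exp\{C(tL+\xi^{1/3}L^2)\}.\tag{10}$$

**Step 3: The noiseless path.** Suppose that $M_j(\lambda)\le u_0$ for some $j$. Chebyshev's inequality shows that the left side of (10) is at least $1/2$. Then $3K\delta(\lambda)\ge1$, and the theorem is trivial.

We may thus assume $M_j(\lambda)>u_0$ for all $j$. For $(\mu,\theta\lambda)$ with $0<\theta\le1$, Lemma 2 applies with $D=\theta Q$, so the error in (9) is at most $\theta^2u_0$. By (6), all margins are positive. Hence the noiseless solution has sign vector $v^*$ throughout $(0,\lambda]$.

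**Step 4: Conclusion.** Choose $\theta\lambda\in\Lambda$ with $L/(L+1)\le\theta\le1$. Suppose that $y$ is regular, that $\max_jT_j(y)\le2L$, and that $\max_jf_j<-u$. Then (6) gives
$$M_j(\theta\lambda)-T_j(y)\ge\theta u-2(1-\theta)L\ge(u-2)/2>3\sqrt\vartheta\,t+2u_0.$$
By Step 1, $\theta\lambda$ passes. Thus $\hat\lambda$ passes and $\hat\lambda\le\lambda$. On the event of Theorem 1, Step 3 yields $\operatorname{sign}(\hat\beta_{\hat\lambda})=v^*$. By (4), (8), and (10), the excluded events have total probability at most
$$\alpha/12+\alpha/6+\alpha/36+\alpha/2+K\delta(\lambda)\le\alpha+K\delta(\lambda).\qquad\square$$

### A.2. Proof of Theorem 3

Constants depend only on $k$. The proof has four steps.

**Step 1: The design.** Let $\mathsf H$ be the Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ that has order $s_0$. It is a symmetric matrix of signs with $\mathsf H^2=s_0I$ and $\mathsf H\mathbf 1=\sqrt{s_0}\,\mathbf 1$. Set
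$$m=\frac n{2ks_0},\qquad\tau_1=\frac{\lambda_1}{m\sqrt{s_0}}=2k\ell\sqrt{s_0/n}.$$
By the upper bound on $\ell$, we can make $\tau_1\sqrt{s_0}$ as small as needed.

Let $\Phi(x)=\psi'(x)+2\psi'(2x)$, $T_0=\Phi(1)$, and $q(T)=\psi'(\Phi^{-1}(T))$. Then
$$q'(\Phi(x))=\big(1+4\psi''(2x)/\psi''(x)\big)^{-1}\in(0,1).$$
The logarithmic derivative of $\psi''(2x)/\psi''(x)$ is $\tanh(x/2)-2\tanh x$, which is negative for $x>0$. Thus $c\le q''\le C$ near $T_0$.

For $\iota\in[k]$, choose the slope $b_\iota\in(0,1)$ such that
$$U_\iota(\tau)=q(T_0)-q(T_0-\tau)-b_\iota\tau$$
vanishes at $\tau=(\iota+1/2)\tau_1$. This function is strongly concave and also vanishes at zero. Therefore, for $j\in[k]$,
$$c\tau_1^2\le|U_\iota(j\tau_1)|\le C\tau_1^2,\qquad U_\iota(j\tau_1)>0\iff j\le\iota.\tag{11}$$

Divide the samples into cells of size $m$, indexed by a block $\iota\in[k]$, a group $g\in[s_0]$, and a type $a\in\{1,2\}$. Each block has $s_0$ *main* columns and one *extra* column, all of which vanish outside the block. In cell $(\iota,g,a)$, the $l$th main column equals $a\mathsf H_{gl}$, and the extra column equals
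$$a\,(s_0^{-1/2}-b_\iota)+1\{a=1\}.$$
The remaining columns have entries $\pm1$ and sum to zero in every cell.

Let $\beta^0$ equal $s_0^{-1/2}$ on the main columns and zero elsewhere. Its linear predictor in a cell is the type $a$. Obtain $\beta^j$ from $\beta^0$ by giving a common positive coefficient to the extra columns of the blocks $\iota\ge j$. We take this coefficient so small that $\|X\beta^j\|_\infty\le3$ and the laws of $y$ under $\beta^j$ and $\beta^0$ are within $e^{-n}$ in total variation. Since the $k$ supports are distinct, (b) follows.

**Step 2: The noise.** We work under $\beta^0$. Within a block, let $\bar y_{ga}$ be the cell means, and let $T_g=\bar y_{g1}+2\bar y_{g2}$, so that $ET_g=T_0$. For a small constant $\eta$, consider the event that, in all blocks and for all $j\in[k]$,
$$\max_g|T_g-T_0|\le\eta\tau_1,\qquad\Big|\frac1{s_0}\sum_g\big\{\bar y_{g1}-q(T_0)-q'(T_0-j\tau_1)(T_g-T_0)\big\}\Big|\le\eta\tau_1^2,$$
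and that $|(x^l)^\top\varepsilon|<\lambda_1$ for all remaining columns. By Hoeffding's inequality and the bounds on $\ell$, this event fails with probability at most
$$Cpe^{-c\ell^2}+Ce^{-cn\tau_1^4}\le Ce^{-cs_0^2\ell^4/n}.$$

**Step 3: The path.** On this event, we construct the solution at $\lambda=\lambda_j$. Let $\tau=j\tau_1$. We give the remaining columns zero coefficients. The fit is then constant on cells, so their scores equal $(x^l)^\top\varepsilon$ and their margins are positive.

Fix a block $\iota$, with main coefficients $b$ and extra coefficient $\gamma$. Let $\theta=\mathsf Hb+(s_0^{-1/2}-b_\iota)\gamma\mathbf 1$. The two linear predictors in group $g$ are $\theta_g+\gamma$ and $2\theta_g$. All main scores equal $\lambda$ if and only if
$$\psi'(\theta_g+\gamma)+2\psi'(2\theta_g)=T_g-\tau\qquad(g\in[s_0]).\tag{12}$$
These equations determine $\theta_g(\gamma)$. The score of the extra column is then $\lambda+ms_0\hat U(\gamma)$, where
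$$\hat U(\gamma)=\frac1{s_0}\sum_g\big\{\bar y_{g1}-\psi'(\theta_g(\gamma)+\gamma)\big\}-b_\iota\tau.$$
Since $\psi'(\theta_g(0))=q(T_g-\tau)$, Step 2 and Taylor's theorem give $|\hat U(0)-U_\iota(\tau)|\le C\eta\tau_1^2$. For small $\eta$, the relations (11) therefore hold for $\hat U(0)$ as well.

If $j>\iota$, we take $\gamma=0$. The extra score lies in $(0,\lambda)$, because $\hat U(0)<0$ and $ms_0|\hat U(0)|\le C\lambda_1\tau_1\sqrt{s_0}$.

If $j\le\iota$, then $\hat U(0)>0$. Differentiating (12) shows that $\theta_g(\gamma)+\gamma$ has derivative in $[c,1]$ for $\gamma\in[0,1]$. Hence $\hat U$ decreases at rate at least $c$ and has a zero $\gamma\in(0,C\tau_1^2]$, which we take.

In both cases, $\theta_g=1+O(\tau_1)$. Every main coefficient thus equals $s_0^{-1/2}+O(\tau_1)$, which is positive. By Lemma 1, we have found the unique minimizer, and its sign vector is $\operatorname{sign}(\beta^j)$. Passing from $\beta^0$ to $\beta^j$ costs at most $e^{-n}$ in probability. This proves (a).

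**Step 4: Regularity.** The main columns are orthogonal and have length of order $\sqrt n$. The length of an extra column and its distance from the span of the main columns are also of order $\sqrt n$. This gives the eigenvalue bounds and $\|d_{v^*}\|^2\le Cs_0/n$. All active columns are constant on cells, so $h_S\le1/m$.

The weights in $W^*$ depend only on block and type. The remaining columns are therefore their own normals, up to sign. Let $z$ be the residual of an extra column after $W^*$-weighted regression on the main columns. Within its block, $z$ depends only on the type, and $\|z\|\asymp\sqrt n$. The normals of the extra column are multiples of $z$.

The normal of a main column $x^l$ is $x^l/((x^l)^\top W^*x^l)$, plus a bounded multiple of $z/(z^\top W^*z)$ if the extra column is active. Its entries are $O(1/n)$, and its length is at least $1/\|W^*x^l\|\ge c/\sqrt n$. Hence $n_*\ge cn$, and (c) follows. $\square$

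### A.3. Proof of Theorem 4

Constants $c,C$ depend only on $B$, and $c_0$ is chosen small relative to them. We call an event *likely* if it fails with probability at most $e^{-10L^2}$. Since $n\ge L^2/c_0$, this covers failure probabilities $Ce^{-cn}$. We intersect fewer than twenty likely events at a time, which costs less than $\epsilon=e^{-2L^2}$.

**Change of coordinates.** Let $Z$ have rows $z_i=(2y_i-1)\Sigma^{-1/2}x_i$. Let $\phi_j$ be the columns of $\Sigma^{1/2}$, let $V_A=\operatorname{span}\{\phi_j:j\in A\}$, and let $\Pi_A$ be the projection onto $V_A$. Write $\theta=\Sigma^{1/2}b$ and $\theta^*=\Sigma^{1/2}\beta^*$. The loss becomes $\sum_i\psi(-z_i^\top\theta)$. With
$$r=\psi'(-Z\theta),\qquad w=\psi''(Z\theta),\qquad G=Z^\top r,$$
the score of predictor $j$ is $\phi_j^\top G$. Stars denote values at $\theta^*$. The estimator and the tests depend on the data only through $Z$. In this subsection, $d_v\in V_A$ is defined by $\phi_j^\top d_v=v_j$ for $j\in A$, so that $\|d_v\|^2=v_A^\top\Sigma_{AA}^{-1}v_A$.

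The rows $z_i$ are independent. Their density $e^{-\Psi(z)}$ is $2\psi'(z^\top\theta^*)$ times the standard Gaussian density, so
$$\nabla\Psi(z)=z-\psi'(-z^\top\theta^*)\theta^*,\qquad I\preceq\nabla^2\Psi\preceq(1+B^2/4)I.$$
By concentration for strongly log-concave measures (Ledoux, 2001), every function $F$ that is 1-Lipschitz in the Frobenius norm satisfies
$$\Pr(F(Z)-EF(Z)\ge x)\le e^{-x^2/2}.\tag{13}$$

**A regularity event.** Let $\mathcal G$ be the event that, for all $|I|\le2\bar s$ and all unit vectors $q\in V_I$,
$$\|Zq\|\le2\sqrt n,\qquad\min_{|T|\ge0.99n}\|(Zq)_T\|\ge\sqrt n/2,\qquad\sum_i(z_i^\top q)_-\ge c_1n.\tag{14}$$
This event is likely for a suitable $c_1>0$. The first two bounds are unaffected by the signs of the rows. They follow from the singular value bounds for Gaussian matrices and a union bound over $I$ and $T$. For the third, $E(z_i^\top q)_-\ge c$. Symmetrization and contraction bound the expected uniform deviation on $V_I$ by $C\sqrt{n\bar s}$. Inequality (13) and a union bound over $I$ then apply.

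On $\mathcal G$, a minimizer of (2) with at most $\bar s$ nonzero entries has loss at most $n\log2$. It therefore satisfies $\|\theta\|<R:=B+1+1/c_1$.

Suppose that the first two bounds in (14) hold, possibly with the weaker constants $3$ and $1/3$. If $\theta\in V_I$ has length at most $R'$, then $|z_i^\top\theta|\le30R'$ for at least $0.99n$ indices. Hence the loss is $cn$-strongly convex on balls of constant radius in $V_I$, and on such balls $\sum_iw_i\ge cn$ and $\|r\|^2\ge cn$.

Let $Z$ and $Z'$ be two such matrices. Let $\theta$ and $\theta'$ lie in such a ball and minimize the respective losses plus a common convex penalty over $V_I$. The two loss gradients at $\theta'$ differ on $V_I$ by at most $C\sqrt n\|Z-Z'\|_F$. Strong convexity therefore gives
$$\sqrt n\|\theta-\theta'\|+\|r-r'\|+\frac{|m^\top(G-G')|}{\sqrt n}\le C\|Z-Z'\|_F\tag{15}$$
for every unit vector $m$ with $\|Zm\|\le3\sqrt n$.

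**Population polyhedra.** For $I\supset A$, define
$$\mathcal P_v^I(\lambda)=\Big\{\sum_{j\in A}b_j\phi_j+G:\ v_jb_j>0,\ \phi_j^\top G=\lambda v_j\ (j\in A),\ |\phi_j^\top G|<\lambda\ (j\in I\setminus A)\Big\}.$$
We omit $I$ if $I=[p]$. These sets are selection regions of the least-squares Lasso with dictionary $(\phi_j)_{j\in I}$. They are open convex polyhedra, disjoint for different $v$, and invariant under translations orthogonal to $V_I$. The distances from the displayed point to the bounding hyperplanes are
$$|b_j|\operatorname{dist}(\phi_j,V_{A\setminus\{j\}})\qquad\text{and}\qquad\frac{\lambda\mp\phi_j^\top G}{\operatorname{dist}(\phi_j,V_A)}.\tag{16}$$

On $\mathcal G$, the residual lengths in Definition 3 are within a factor $2$ of $\sqrt n$ times their population versions in (16). Consequently, if $\lambda$ passes with sign vector $v$, then $n\theta+G$ lies in $\mathcal P_v(\lambda)$ at depth at least $\tau\sqrt n/2$. Conversely, a stationary point with $|A|\le\bar s$ passes if this depth exceeds $2\tau\sqrt n$.

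For $\gamma>0$, the point $\gamma\theta^*$ belongs to $\mathcal P_{v^*}(\lambda)$ if and only if two conditions hold: the coefficients of $\theta^*-(\lambda/\gamma)d_{v^*}$ have signs $v^*$, and $|\phi_j^\top d_{v^*}|<1$ for $j\notin S$. The coefficients of $\theta^*$ itself have signs $v^*$. Hence, for $\gamma'>0$,
$$\gamma\theta^*\in\mathcal P_{v^*}(\lambda),\quad0<\lambda'/\gamma'\le\lambda/\gamma\quad\Longrightarrow\quad\gamma'\theta^*\in\mathcal P_{v^*}(\lambda').\tag{17}$$

**Restricted fits.** Fix $(v,\lambda)$ with $|A|\le\bar s$ and $\lambda\|d_v\|\le2n$. Let $\theta=\theta(Z)$ minimize
$$\sum_i\psi(-z_i^\top\theta)+\lambda d_v^\top\theta+n(\|\theta\|-R)_+^3\qquad\text{over }V_A.\tag{18}$$
Comparison with zero gives $\|\theta\|\le C$. If $\|\theta\|\le R$, then $\theta$ is $v$-stationary. On $\mathcal G$, it coincides with any minimizer of (2) that has sign vector $v$. Let $\bar w=E\psi''(x_1^\top\beta^*)\ge c$.

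**Lemma 5 (Location of a restricted fit).** *There are deterministic numbers $\nu\in[cn,n]$ and $\gamma=\gamma(v,\lambda)$, with $|\gamma/(n\bar w)-1|\le1/(4L)$, such that for every unit vector $m$ and every $x>0$,*
$$\Pr\big(\mathcal G,\ |m^\top(\nu\theta+G-\gamma\theta^*)|>x\sqrt n\big)\le Ce^{-cx^2}+Ce^{-cn}.$$

*Proof.* Let $\chi(Z)=(1-\operatorname{dist}_F(Z,\mathcal G))_+$. On $\{\chi>0\}$, the weaker form of (14) holds, so $\theta(Z)$ is differentiable and (15) applies. Let $H^{-1}$ be the inverse Hessian of (18), extended by zero outside $V_A$. Then $\|H^{-1}\|\le C/n$.

Write $\partial_i$ for the derivative in $z_i$ in direction $m$. Differentiating the optimality condition gives
$$\partial_i\theta=H^{-1}(r_im-w_iz_i\,m^\top\theta).$$
Since $\partial_ir_i=-w_i(m^\top\theta+z_i^\top\partial_i\theta)$, we obtain
$$\sum_i\partial_ir_i=-\hat\nu\,m^\top\theta-(w\circ r)^\top ZH^{-1}m,\qquad\hat\nu=\sum_iw_i-\sum_iw_i^2z_i^\top H^{-1}z_i.$$
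The last term of the first identity is $O(1)$. Moreover, $\hat\nu\in[cn,n]$, because $\sum_iw_iz_i^\top H^{-1}z_i\le\bar s$.

Integration by parts gives $E[\chi r_i\,m^\top\nabla\Psi(z_i)]=E[\partial_i(\chi r_i)]$. We sum over $i$ and use $|\sum_ir_i\partial_i\chi|\le\sqrt n$ to find
$$E\big[\chi\,m^\top\big(\hat\nu\theta+G-(r^\top r^*)\theta^*\big)\big]=O(\sqrt n).\tag{19}$$
Set $\nu=E[\chi\hat\nu]/E\chi$ and $\gamma=E[\chi\,r^\top r^*]/E\chi$. Neither depends on $m$.

By (15), $m^\top\theta$ has an extension from $\{\chi>0\}$ that is $C/\sqrt n$-Lipschitz. By (13), this extension has standard deviation $O(1/\sqrt n)$. Since $E[\chi(\hat\nu-\nu)]=0$ and $|\hat\nu-\nu|\le n$, it follows that $E[\chi(\hat\nu-\nu)m^\top\theta]=O(\sqrt n)$. With $Y=m^\top(\nu\theta+G-\gamma\theta^*)$, equation (19) thus gives $E[\chi Y]=O(\sqrt n)$.

On $\{\chi>0,\ \|Zm\|\le3\sqrt n\}$, the function $Y$ is $C\sqrt n$-Lipschitz and bounded by $Cn$. Let $\tilde Y$ be a global extension with the same bounds. We have $|Y|\le Cn+\sqrt n\|Zm\|$, and $\|Zm\|^2$ is chi-square with $n$ degrees of freedom. Therefore $E[\chi\tilde Y]=O(\sqrt n)$. As $\tilde Y$ has standard deviation $O(\sqrt n)$, also $E\tilde Y=O(\sqrt n)$. The tail bound now follows from (13).

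It remains to estimate $\gamma$. For any fixed $\theta$ and $\zeta\sim N(0,I_p)$,
$$E[r_ir_i^*]=2E\big[\psi''(\zeta^\top\theta^*)\,\psi'(-\zeta^\top\theta)\big]=\bar w,$$
because $\psi''$ is even and $\psi'(x)+\psi'(-x)=1$. Symmetrization and contraction over a ball in $V_A$ give $|\gamma-n\bar w|\le C\sqrt{n\bar s}$. For small $c_0$, this is at most $n\bar w/(4L)$. $\square$

*Proof of Theorem 4.* The proof has three steps.

**Step 1: Near failures.** Consider (18) for $(v^*,\lambda)$, and note that $\lambda\|d_{v^*}\|\le n\bar\xi$. Restricted to $V_S$, the averages
$$n^{-1}Z^\top r^*,\qquad n^{-1}Z^\top w^*,\qquad n^{-1}\mathbf 1^\top r^*,\qquad n^{-1}Z^\top\operatorname{diag}(w^*)Z$$
are likely to be within $C\sqrt{(s+L^2)/n}\le C\bar\xi$ of their means. These are the standard bounds for means and second moments of sub-Gaussian vectors (Vershynin, 2018, Chapter 4). The first average has mean zero. Strong convexity thus gives $\|\theta-\theta^*\|\le C\bar\xi$, and in particular $\theta$ is stationary.

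Let $m_j$ be the inward unit normals of $\mathcal P_{v^*}(\lambda)$. The active ones lie in $V_S$, and the inactive ones lie in $V_S^\perp$. Define
$$f_j=-\sqrt n\,m_j^\top\theta\quad\text{(active)},\qquad f_j=\text{const}_j-m_j^\top G/\sqrt n\quad\text{(inactive)}.$$
The constants are chosen such that, for stationary $\theta$, the number $-\sqrt nf_j$ is the signed distance from $n\theta+G$ to the $j$th hyperplane. We apply Lemma 4 with $u=2\tau$. Both $\theta$ and $r$ depend only on $Z\Pi_S$, and the part of $Z$ on $V_S^\perp$ is standard Gaussian and independent of $Z\Pi_S$.

*Inactive $j$.* Let $Z^j=Z-4u\sqrt n\,rm_j^\top/\|r\|^2$. Then $\theta$ is unchanged, and each $f_k$ increases by exactly $4u\,m_k^\top m_j$. This gives (i) and (iii). Given $Z\Pi_S$, the perturbation is a Gaussian translation of length at most $Cu$. Hence (ii) is likely with $J=Cu(L+u)$.

*Active $j$.* Define
$$H^*=E[w_i^*z_iz_i^\top],\qquad\Gamma=E[r_i^*]\,I-E[w_i^*z_i](\theta^*)^\top.$$
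Both matrices leave $V_S$ invariant. The matrix $\Gamma$ equals $2\bar w$ times the identity on the orthogonal complement of $\theta^*$. By Gaussian integration by parts, its eigenvalue along $\theta^*$ is $E[(1+\zeta^2)\psi''(\|\theta^*\|\zeta)]$, where $\zeta\sim N(0,1)$. Hence $\|\Gamma^{-1}\|\le C$. Set
$$\Delta=-4u\,m_j/\sqrt n,\qquad q=\Gamma^{-1}H^*\Delta,\qquad Z^j=Z+\mathbf 1q^\top.$$
Then $\|\Delta\|+\|q\|\le Cu/\sqrt n\le C\bar\xi$, so on $\mathcal G$, the matrix $Z^j$ satisfies the weaker form of (14).

We show that the fit moves by approximately $\Delta$. Let $\omega=Z\Delta+q^\top(\theta+\Delta)\mathbf 1$. Passing from $(Z,\theta)$ to $(Z^j,\theta+\Delta)$ changes $G$ by
$$-Z^\top(\tilde w\circ\omega)+q\,\mathbf 1^\top\tilde r,\tag{20}$$
where $\tilde r=\psi'(-Z\theta-\omega)$ and $\tilde w=\int_0^1\psi''(Z\theta+x\omega)\,dx$. We have $\|\tilde r-r^*\|+\|\tilde w-w^*\|\le C\sqrt n\,\bar\xi$. Truncation at $\bar\xi^{-1/2}$ gives
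$$\|(\tilde w-w^*)\circ Zm_j\|\le\bar\xi^{-1/2}\|\tilde w-w^*\|+\big\|(|Zm_j|-\bar\xi^{-1/2})_+\big\|\le C\sqrt{n\bar\xi}.$$
The last inequality is likely by (13), since the last norm has second moment at most $3n\bar\xi$ and $L\le\sqrt n\,\bar\xi$.

In (20), we now replace $\tilde w$, $\tilde r$, and $q^\top(\theta+\Delta)$ by $w^*$, $r^*$, and $q^\top\theta^*$, and then the averages by their means. The projection of (20) onto $V_S$ equals
$$n(\Gamma q-H^*\Delta)+O(\sqrt n\,\bar\xi^{1/2}u)=O(\sqrt n\,\bar\xi^{1/2}u).$$
By strong convexity, $\theta(Z^j)=\theta+\Delta+O(\bar\xi^{1/2}u/\sqrt n)$, and this point is stationary. Each active $f_k$ therefore increases by $4u\,m_k^\top m_j+O(\bar\xi^{1/2}u)$.

Each inactive $f_k$ changes by $-(Zm_k)^\top(r(Z^j)-r(Z))/\sqrt n$. By independence and (15), it is likely that all these changes are at most $CLu/\sqrt n\le C\bar\xi u$. This gives (i) with $\eta=C\bar\xi^{1/2}$, and also (iii). Finally,
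$$\log\mathcal L_j(Z^j)=\sum_i\{\Psi(z_i+q)-\Psi(z_i)\}\le\sum_iq^\top\nabla\Psi(z_i)+Cu^2.$$
The last sum has mean zero and is $Cu$-Lipschitz, so (ii) is likely with $J=Cu(L+u)$.

Lemma 4 now yields
$$\Pr(\max_jf_j\ge-2\tau)\le K\delta(\lambda)+\alpha/36,\qquad K=\exp\{C(\tau L+\tau^2+\bar\xi^{1/2}L^2)\}.\tag{21}$$
Thus, except with probability $K\delta(\lambda)+\alpha/4$, the event $\mathcal G$ holds and $\lambda$ passes with sign vector $v^*$.

**Step 2: A fixed wrong model.** Let $\gamma=\gamma(v^*,\lambda)$. Suppose that $\gamma\theta^*$ violates the $j$th constraint of $\mathcal P_{v^*}(\lambda)$. Lemma 5 and (16) then give $f_j\ge-C\ge-2\tau$ with probability at least $1/2$. By (21), we have $3K\delta(\lambda)\ge1$, and the theorem is trivial. We may therefore assume $\gamma\theta^*\in\mathcal P_{v^*}(\lambda)$.

Fix a grid point $\lambda'<\lambda$. For $v\ne v^*$, let $E_v\subset\mathcal G$ be the event that $\lambda'$ passes with sign vector $v$. If $E_v$ is nonempty, then $\lambda'\|d_v\|=\|\Pi_AG\|\le2n$. Lemma 5 thus applies to $(v,\lambda')$ and provides numbers $\nu'$ and $\gamma'$.

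The spacing of the grid and the bounds on $\gamma$ and $\gamma'$ imply $\lambda'/\gamma'\le\lambda/\gamma$. By (17), the point $\gamma'\theta^*$ belongs to $\mathcal P_{v^*}(\lambda')$. It therefore violates some fixed constraint of $\mathcal P_v(\lambda')$. On $E_v$, however, $\nu'\theta+G$ satisfies that constraint with distance at least $c\tau\sqrt n$. Since $\tau\le\sqrt n$, Lemma 5 gives
$$\Pr(E_v)\le Ce^{-c\tau^2}.\tag{22}$$

**Step 3: All wrong models.** Let $Z\in E_v$ and $Z'\in E_{v'}$ with $v\ne v'$, and let $I$ be the union of the two supports. The points $n\theta+G$ and $n\theta'+G'$ lie at depth at least $\tau\sqrt n/2$ in the disjoint sets $\mathcal P_v^I(\lambda')$ and $\mathcal P_{v'}^I(\lambda')$. Their projections onto $V_I$ are therefore at least $\tau\sqrt n/2$ apart. By (15), we have $\|Z-Z'\|_F\ge c\tau$.

Applying (13) to a distance function shows that, of two sets at distance at least $d$, one has probability at most $e^{-d^2/8}$. Let $\pi=Ce^{-c\tau^2}$ bound both this quantity for $d=c\tau$ and the right side of (22).

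Suppose that the union of the $E_v$ had probability greater than $3\pi$. Adding these events one at a time, we could split them into two groups, each of probability greater than $\pi$. This contradicts their separation. Hence
$$\Pr\Big(\bigcup_{v\ne v^*}E_v\Big)\le3\pi\le\frac\alpha{2N}$$
for sufficiently large $C_0$.

A union bound over $\lambda'<\lambda$ and Step 1 now show that, except with probability $\alpha+K\delta(\lambda)$, the value $\lambda$ passes and every passing grid point in $(0,\lambda]$ yields $v^*$. In particular, $\operatorname{sign}(\hat\beta_{\hat\lambda})=v^*$. $\square$
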